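# On the Hardness of Constrained Least-cost Tours on a Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constrained Least-cost Tour (CLT) problem asks for a cheapest closed walk from a given origin whose total edge weight lies between two thresholds. O'Hara, Ramanujan and Damoulas proved that CLT, with numbers written in binary, is $\mathcal{NP}$-hard even on paths. We give a simpler proof from the same source problem, unbounded subset sum. Both directions of the reduction follow from one equation, and parity alone forces the tour to cover the path. In our instances the cost of every edge equals its weight. The proof also shows that, when the two thresholds may coincide, it is $\mathcal{NP}$-hard to decide whether a path has any feasible tour.

## 1 Introduction

Route planning for exercise differs from route planning for transport because the distance is chosen in advance. A runner who leaves home for a five-kilometre run wants to return after roughly that distance, and prefers streets with clean air. O'Hara, Ramanujan and Damoulas [8] model this task as the Constrained Least-cost Tour (CLT) problem. Each road has a weight (its length) and a cost (its pollution), and we seek a cheapest round trip with weight in a prescribed interval. Roads may be repeated. Their main theorem states that CLT is $\mathcal{NP}$-hard even when the network is a path.

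Several related problems prescribe the length of a route. Gemsa et al. [4] and Lewis and Corcoran [6] study exercise routes that are cycles or circuits. For walks between two given vertices, Basagni, Bruschi and Ravasio [2] prove that attaining an exact weight is $\mathcal{NP}$-complete in both directed and undirected graphs. Amarilli, Monet and Sagar [1] give a subset sum reduction for directed graphs of pathwidth two. The particular difficulty with a tour on a path is that it has no destination and may turn back anywhere.

The closest work to ours, and the only earlier proof of the theorem that we know, is [8]. It places the items of an unbounded subset sum instance along a path, and represents each use of an item by an extra round trip on its edge. We keep this encoding, together with the idea of equating cost and weight on these edges. To stop the tour from turning back early, [8] attaches a final edge of very large weight and comparatively small cost. A separate claim then shows, by two estimates against the cost budget, that this edge is traversed exactly twice.

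**Table 1:** The two reductions for items $a_1,\dots,a_n$ with sum $S$ and target $Z$. Ours first makes the last item odd, appending one item if necessary.

| | O'Hara et al. [8] | This paper |
|---|---|---|
| Edge weights | $a_1,\dots,a_n,\ (4Z+4S)^2$ | $2a_1,\dots,2a_{n-1},\ a_n$ |
| Edge costs | $a_1,\dots,a_n,\ Z+S$ | equal to the weights |
| Last edge is reached | counting against the cost budget | parity |
| Last edge is not overused | a second cost estimate | not needed |
| Target is met | a weight and a cost calculation in each direction | one equation |

In Section 3 we give a reduction that needs neither the claim nor its estimates (see Table 1). We double every item except an odd one, which we place at the far end of the path. Forcing the use of a number by making it the only odd one is a folklore device in subset sum reductions. It suffices here because a tour that uses the last edge of a path uses every edge. Since costs play no part in this step, we also obtain hardness of feasibility.

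## 2 Problem definition

We use the notation of [8].

**Definition 1.** Let $G$ be an undirected graph with an origin $s^\star\in V(G)$. A *tour* $\mathcal T$ is a walk in $G$ from $s^\star$ to $s^\star$, in which vertices and edges may repeat. The *multiplicity* $\phi(\mathcal T,e)$ counts the traversals of edge $e$, in either direction.

Given weights $w:E(G)\to\mathbb N$ and costs $c:E(G)\to\mathbb N$, write
$$w(\mathcal T)=\sum_{e\in E(G)}\phi(\mathcal T,e)\,w(e),\qquad c(\mathcal T)=\sum_{e\in E(G)}\phi(\mathcal T,e)\,c(e).$$
For thresholds $W_1\le W_2$, a tour is *weight-feasible* if $W_1\le w(\mathcal T)\le W_2$. The CLT problem asks for a weight-feasible tour of minimum cost. In CLT Decision we are also given a budget $C$, and ask whether some weight-feasible tour has cost at most $C$. We call such a tour a *solution*. All numbers are written in binary.

## 3 $\mathcal{NP}$-hardness

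As in [8], we reduce from the following problem. Its $\mathcal{NP}$-hardness is due to Lueker [7] (see also [5]) and is the only external fact we use. Appendix A recalls a standard proof.

**Definition 2.** In Unbounded Subset Sum, the input consists of positive integers $a_1,\dots,a_n$ and $Z$. The question is whether $\sum_{i=1}^n y_ia_i=Z$ for some non-negative integers $y_1,\dots,y_n$.

**Theorem 1.** *CLT Decision, and hence CLT, is $\mathcal{NP}$-hard on paths. This holds even when the origin is an end of the path and $c=w$.*

*Proof.* Take an instance $(a_1,\dots,a_n,Z)$ of Unbounded Subset Sum. We may assume that $a_n$ is odd, since appending the unusable item $2Z+1$ does not change the answer.

Let $G$ be a path that starts at $s^\star$ and has consecutive edges $e_1,\dots,e_n$ of weights
$$2a_1,\ \dots,\ 2a_{n-1},\ a_n.$$
Let $L$ be the sum of these weights. Set $c=w$ and $C=W_1=W_2=2L+4Z$, so that the solutions are exactly the tours of weight $2L+4Z$. The construction takes polynomial time.

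A tour $\mathcal T$ on a path crosses each edge equally often in both directions, so $\phi(\mathcal T,e_i)=2k_i$ for integers $k_i\ge0$. Hence $w(\mathcal T)=2L+2\sum_{i=1}^n(k_i-1)\,w(e_i)$, and $\mathcal T$ is a solution if and only if
$$\sum_{i<n}(k_i-1)\,a_i+\frac{k_n-1}{2}\,a_n=Z. \tag{1}$$

Suppose that $\sum_i y_ia_i=Z$ with integers $y_i\ge 0$. Walk to the far end of $G$ and back, inserting $y_i$ extra round trips on $e_i$ for each $i<n$, and $2y_n$ extra round trips on $e_n$. This tour satisfies (1).

Conversely, suppose that a tour satisfies (1). Then $(k_n-1)a_n/2$ is an integer and $a_n$ is odd, so $k_n$ is odd. In particular the tour uses $e_n$, and to get there it must use every other edge. Thus every $k_i\ge1$, and (1) expresses $Z$ as a combination of $a_1,\dots,a_n$ with non-negative integer coefficients. $\square$

The reduction of [8] allows any upper threshold $W_2\ge W_1$, and so does ours. Whatever the value of $W_2$, a solution satisfies $W_1\le w(\mathcal T)=c(\mathcal T)\le C=W_1$, so the set of solutions is unchanged.

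Alternatively, we can keep $W_2=W_1$ and discard the budget. A tour may have exponentially many steps, so we allow an algorithm to report it by its multiplicities. An $\alpha$-approximation algorithm must run in polynomial time and, whenever a weight-feasible tour exists, report one of cost at most $\alpha$ times the optimum.

**Corollary 1.** *Deciding whether a path has a weight-feasible tour is $\mathcal{NP}$-hard, already on instances with $W_1=W_2$. Hence, unless $\mathcal P=\mathcal{NP}$, CLT on paths has no $\alpha$-approximation algorithm for any $\alpha\ge1$.*

*Proof.* In the instance built for Theorem 1, a tour is weight-feasible exactly when it satisfies (1). This proves the first statement. Given an approximation algorithm, run it on this instance and accept if and only if the reported multiplicities satisfy (1) with non-negative integer coefficients. This decides Unbounded Subset Sum in polynomial time. $\square$

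**Example.** The items $3,5$ with target $Z=7$ form a No-instance, which shows why early turns matter.

- The naive reduction uses edge weights $3,5$ and asks for total weight $2(3+5)+2\cdot7=30$. It fails, since ten traversals of the first edge have this weight.
- The reduction of [8] has $W_1=7230$, which is attained by $2410$ traversals of the first edge. Only the cost budget excludes this tour, so that construction does not give Corollary 1.
- Our path has edge weights $6,5$ and requires $12k_1+10k_2=50$. The only non-negative integer solution is $(k_1,k_2)=(0,5)$, and no tour from the origin realises it.

## 4 Final remarks

We have reproved that CLT is $\mathcal{NP}$-hard on paths using one equation and its parity. The proof shows that the weight constraint alone makes the problem hard. The binary encoding is essential unless $\mathcal P=\mathcal{NP}$: a least-cost path computation on pairs (vertex, weight so far) solves CLT in time polynomial in the input size and $W_2$. Corollary 1 uses coinciding thresholds, and does not rule out approximation when the interval $[W_1,W_2]$ is wide.

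## A $\mathcal{NP}$-hardness of Unbounded Subset Sum

This classical fact is cited without proof in [8]. For the reader's convenience we recall the standard digit argument, which is not ours.

In Exact Cover by 3-Sets, we are given three-element subsets $S_1,\dots,S_n$ of $U=\{0,\dots,3q-1\}$, where $q\ge1$, and ask whether some of them partition $U$. This problem is $\mathcal{NP}$-complete [3]. Put $B=q+1$ and
$$a_i=B^{3q}+\sum_{j\in S_i}B^j,\qquad Z=qB^{3q}+\sum_{j\in U}B^j.$$
These numbers have polynomially many bits. A partition consists of $q$ sets, and the corresponding items sum to $Z$.

Conversely, let $\sum_i y_ia_i=Z$ with integers $y_i\ge0$. Since $a_i\ge B^{3q}$ and $Z<(q+1)B^{3q}$, we have $\sum_i y_i\le q<B$. The addition therefore has no carries in base $B$. Comparing digits gives $\sum_{i:\,j\in S_i}y_i=1$ for every $j\in U$, so the sets with $y_i>0$ partition $U$. $\square$
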